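# The Revelation Principle for Sequential-Move Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong (2024) shows that, under a dissectible, monotonic and normal solution notion, a social choice function is implementable by a sequential-move game if and only if a canonical operator is achievable. We give a short proof in the same setting: finitely many agents, arbitrary type sets, pure strategies, and games of bounded length without chance moves. The proof expresses incentive constraints as implications among three types of one agent. One lemma about these implications yields both directions. The implementing game has perfect information. The characterizations of obvious and strong-obvious strategyproofness follow without any prior reduction to a special class of games.

## 1 Introduction

When agents move simultaneously, the revelation principle reduces implementation to a list of inequalities (e.g., Myerson (1981)). When they move sequentially, the order in which information is disclosed can matter. It does for obvious dominance (Li (2017)) and for strong-obvious dominance (Pycia and Troyan (2023)).

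Xiong (2024, Proposition 2) provides a test for a whole class of such concepts. From a solution notion $\rho$ and a social choice function $f$, he constructs an operator $\gamma$ that refines what is known about the state. If $\rho$ is dissectible, monotonic and normal, then $f$ is implementable by a game of bounded length exactly when a bounded number of iterations of $\gamma$ identifies every state.

His proof rests on eight lemmas (his Lemmas 4–11). They represent the cells of $\gamma$ by chains, show that $\gamma$ is increasing in its set argument, compare it with an operator induced by each game, and build a game with simultaneous rounds. The applications to the two dominance concepts also invoke a reduction to pruned perfect-information games, due to Ashlagi and Gonczarowski (2018), Bade and Gonczarowski (2017), Mackenzie (2020), and Pycia and Troyan (2023). How much of this machinery does the result need?

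We make two simplifications. First, we write each incentive constraint in the form

$$\text{if types } s \text{ and } c \text{ give the same answer, then type } t \text{ gives that answer too.}$$

A question that satisfies these constraints is *safe*. The constraints mention no game and no operator, and shrinking the set of states can only delete constraints. The recursion defining $\gamma$ computes the finest safe question (Lemma 1).

Second, we apply this lemma directly to the moves of a game, restricted to the sets produced by $\gamma$. Thus $\gamma$ is never compared with another operator, or with itself on a different set. The argument needs neither perfect recall nor pruning, so the reduction cited above also drops out.

The closest earlier argument is that of Golowich and Li (2022, Theorem 1), who treat obvious dominance and allow finite plays of unbounded length. They start from the reduction to public announcements. They then obtain a finest obvious query by closing binary queries under unions and intersections, and compare a round-robin mechanism with paths in a graph of product sets. Restricting queries to smaller sets, finding the finest query through connected components, and asking it publicly are all ideas found in their paper. Our proof needs neither the reduction nor the closure argument. It also needs no separate comparison for the constructed game, whose rounds reproduce the iterates of $\gamma$ exactly. Finally, it covers notions such as strong-obvious dominance, under which the constraints on a type depend on the types pooled with her.

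Two further ideas have older sources. Our implications are Horn clauses, and Lemma 1 is an elementary instance of the least-model principle of van Emden and Kowalski (1976). Following a product set of inseparable types down a protocol tree is familiar from work on privacy (Kushilevitz (1992); Haupt and Hitzig (2021)). The characterization and the operator are Xiong's, and our contribution is the proof.

Section 2 outlines the argument, Section 3 gives the model, and Section 4 defines safe questions. Section 5 treats the main theorem and its two applications. For completeness, Section 6 records Xiong's companion result on additive notions. Section 7 concludes. Appendix A contains the remaining proofs, and Appendix B matches our notation with Xiong's.

## 2 The proof: a conceptual summary

One application of $\gamma$ amounts to asking each agent her finest safe question.

Suppose that a game implements $f$. Each of its moves is a safe question, and it stays safe when more is known about the state. Each application of $\gamma$ therefore determines at least one more move of the play. Once the whole play is determined, so is the outcome. It is then safe to ask every agent for her exact type, and one more application identifies the state.

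Conversely, suppose that iterating $\gamma$ identifies the state. Then asking the finest safe questions in public, round after round, implements $f$.

## 3 Model

The set of agents $\mathcal I$ is finite. Agent $i$ has a nonempty set of types $\Theta_i$, of any cardinality, and $\Theta=\prod_i\Theta_i$ is the set of states. Type $s\in\Theta_i$ has a utility function $u_i^s$ on a set of outcomes $\mathcal X$. We fix a social choice function $f:\Theta\to\mathcal X$. A *box* is a nonempty product set $E=\prod_iE_i\subset\Theta$. Inclusions are weak.

### 3.1 Mechanisms and strategies

A *mechanism* $G$ is an extensive game form without chance moves, in which all histories have length at most some finite $K$. One agent moves at each non-terminal history, and each terminal history $z$ carries an outcome $g(z)$. Action sets and information sets are unrestricted.

A *plan* $B_i$ selects an action at every information set of agent $i$. We write $g(B)$ for the outcome of a profile of plans $B$. A *strategy* $S_i$ assigns a plan to each type of $i$. The *play of* $\theta$ is the play of $S(\theta)=(S_i(\theta_i))_i$.

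Fix a pair $[G,S]$ and a history $h$. Let $E_i^h$ be the set of types of $i$ whose plans choose the action leading toward $h$ at each of her moves before $h$. The set of states whose play passes through $h$ is then
$$E^h=\prod_iE_i^h .$$
If $i$ moves at $h$, let $a_h(s)=S_i(s)(h)$ be the action that type $s$ takes there. Let $\widehat E^h$ be the union of the sets $E^{h'}$ over the information set of $h$, and let $\widehat E^h_{-i}$ be its projection on $\Theta_{-i}$.

Following Xiong, $\mathcal{GS}^{\rm PC}$ is the class of pairs $[G,S]$ such that:

- **(A)** $G$ has perfect recall;
- **(B)** every $E^h$ is nonempty;
- **(C)** distinct histories have distinct sets $E^h$.

### 3.2 Solution notions

A *solution notion* assigns a value $\rho_i(C,s,t,D)\in\{0,1\}$ to each agent $i$, nonempty set $C\subset\Theta_i$, types $s,t\in\Theta_i$, and set $D\subset\Theta_{-i}$. The value $0$ means that type $s$ is unwilling to separate from $t$ when she is pooled with $C$ and believes that the others' types lie in $D$.

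**Definition 1.** A solution notion $\rho$ is

- *dissectible* if, for $s\in C$, we have $\rho_i(C,s,t,D)=0$ exactly when $\rho_i(\{s,c\},s,t,D)=0$ for some $c\in C$;
- *monotonic* if $\rho_i(C,s,t,D)=0$ and $D\subset D'$ imply $\rho_i(C,s,t,D')=0$;
- *normal* if $\rho_i(\{s\},s,t,E_{-i})=1$ whenever $f$ is constant on a box $E$ and $s,t\in E_i$.

### 3.3 Implementation

**Definition 2.** The function $f$ is *$\rho$-implementable* if some $[G,S]\in\mathcal{GS}^{\rm PC}$ satisfies the following two conditions.

- **(I1)** For every terminal history $z$, $f$ is constant on $E^z$.
- **(I2)** If $i$ moves at $h$, $s,t\in E_i^h$, and $C=\{c\in E_i^h:a_h(c)=a_h(s)\}$, then
$$\rho_i(C,s,t,\widehat E^h_{-i})=0\ \Longrightarrow\ a_h(t)=a_h(s).$$

## 4 Safe questions

**Definition 3.** An *objection* of agent $i$ on a box $E$ is a triple $(s,c,t)$ of types in $E_i$ with $\rho_i(\{s,c\},s,t,E_{-i})=0$. A *question* to $i$ is a function $q$ defined on $E_i$, with arbitrary values. It is *safe on* $E$ if
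$$q(s)=q(c)\ \Longrightarrow\ q(s)=q(t)\qquad\text{for every objection }(s,c,t)\text{ of } i \text{ on }E.$$
A pair $[G,S]$ is *safe* if $a_h$ is safe on $E^h$ at every non-terminal history $h$ with $E^h\neq\varnothing$.

Let $\rho$ be monotonic, and let $F\subset E$ be boxes. Every objection on $F$ is an objection on $E$. Hence

$$\text{a question that is safe on }E\text{ is safe on }F.\tag{1}$$

## 5 Monotonic solution concepts

### 5.1 The canonical operator and the main theorem

Fix a box $E$ and an agent $i$. Start from $C^1(s)=\{s\}$ for each $s\in E_i$. Given the sets $C^n(\cdot)$, define a reflexive and symmetric relation on $E_i$ by

$$s\sim_n t\iff s=t,\ \text{ or }\ \rho_i(C^n(s),s,t,E_{-i})=0,\ \text{ or }\ \rho_i(C^n(t),t,s,E_{-i})=0,\tag{2}$$

and put

$$C^{n+1}(s)=\{t\in E_i:\ b\sim_n t\text{ for some }b\in C^n(s)\}.\tag{3}$$

The sets $C^n(s)$ increase with $n$. Denote their union by $C_i^E(s)$. The *canonical operator* is
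$$\gamma[E,\theta]=\prod_iC_i^E(\theta_i),\qquad\theta\in E.$$
Its value is a box that contains $\theta$ and lies in $E$. Define the iterates
$$F^0(\theta)=\Theta,\qquad F^{k+1}(\theta)=\gamma[F^k(\theta),\theta].$$
The operator is *achievable* if there is an $N\in\mathbb N$ with $F^N(\theta)=\{\theta\}$ for every $\theta$.

**Theorem 1** (Xiong (2024, Proposition 2)). *Let $\rho$ be dissectible, monotonic and normal. Then $f$ is $\rho$-implementable if and only if $\gamma$ is achievable. In that case the game can be taken to have perfect information.*

### 5.2 Proof of Theorem 1

Let $\rho$ be dissectible, monotonic and normal. The first lemma identifies the canonical operator, and the other two apply it. All three are proved in Appendix A.

**Lemma 1.** *For every box $E$ and agent $i$, the sets $C_i^E(s)$ partition $E_i$. The question $s\mapsto C_i^E(s)$ is safe on $E$. Every question to $i$ that is safe on $E$ is constant on each of these sets.*

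**Lemma 2.** *Let $[G,S]$ be any safe pair satisfying (I1), with histories of length at most $K$. Then $F^{K+1}(\theta)=\{\theta\}$ for every $\theta$.*

**Lemma 3.** *If $\gamma$ is achievable, there is a safe pair $[G,S]\in\mathcal{GS}^{\rm PC}$ with perfect information such that, at every terminal history $z$, the set $E^z$ consists of one state $\theta$ and $g(z)=f(\theta)$.*

**Proof of Theorem 1.** By dissectibility, $a_h$ is safe on $E^h$ if and only if the implication in (I2) holds at $h$ with $E^h_{-i}$ in place of $\widehat E^h_{-i}$.

Suppose that $[G,S]$ satisfies (I1) and (I2). Since $E^h_{-i}\subset\widehat E^h_{-i}$ and $\rho$ is monotonic, the pair is safe. By Lemma 2, $\gamma$ is achievable.

Conversely, suppose that $\gamma$ is achievable, and take the pair in Lemma 3. It satisfies (I1) because its terminal boxes are singletons. It satisfies (I2) because it is safe and perfect information gives $\widehat E^h=E^h$. ∎

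### 5.3 Obvious dominance and strong-obvious dominance

We now work with the game-theoretic definitions, over all mechanisms of Section 3.1. In particular, we do not assume (A)–(C).

Consider an agent $i$, a type $s$, histories $h,h'$ in one information set of $i$, and profiles of plans $B,B'$ such that

- the plays of $B$ and of $(S_i(s),B_{-i})$ both pass through $h$, and the play of $B'$ passes through $h'$;
- $B_i(h)=S_i(s)(h)\neq B_i'(h')$.

The profile $S$ is *strong-obviously dominant* if $u_i^s(g(B))\ge u_i^s(g(B'))$ in all such cases. It is *obviously dominant* if this holds in all such cases with $B_i=S_i(s)$. The function $f$ is *SOSP* (respectively, *OSP*) if some mechanism has such a profile with $g(S(\theta))=f(\theta)$ for all $\theta$.

The corresponding solution notions are
$$
\begin{aligned}
\rho_i^{\rm SOD}(C,s,t,D)=0&\iff u_i^s(f(c,x))<u_i^s(f(t,y))\ \text{ for some }c\in C\text{ and }x,y\in D,\\
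\rho_i^{\rm OD}(C,s,t,D)=0&\iff u_i^s(f(s,x))<u_i^s(f(t,y))\ \text{ for some }x,y\in D.
\end{aligned}
$$
Both are dissectible, monotonic and normal, directly from these formulas. Let $\gamma^{\rm SOD}$ and $\gamma^{\rm OD}$ be their canonical operators.

**Theorem 2** (Xiong (2024, Theorems 4 and 5)). *For the bounded-length mechanisms of Section 3.1, $f$ is OSP if and only if $\gamma^{\rm OD}$ is achievable, and $f$ is SOSP if and only if $\gamma^{\rm SOD}$ is achievable.*

**Proof.** Under $\rho^{\rm SOD}$, safety of $a_h$ on $E^h$ says that, for the mover $i$ and all $s,c,t\in E_i^h$ and $x,y\in E^h_{-i}$,

$$a_h(s)=a_h(c)\ne a_h(t)\ \Longrightarrow\ u_i^s(f(c,x))\ge u_i^s(f(t,y)).\tag{4}$$

Under $\rho^{\rm OD}$, it says the same with $c=s$.

Suppose that $S$ is dominant in the relevant sense and $g(S(\theta))=f(\theta)$ for all $\theta$. Then (I1) holds. Taking $h'=h$, $B=S(c,x)$ and $B'=S(t,y)$ in the definition of dominance gives (4). Thus the pair is safe, and Lemma 2 applies.

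Conversely, take the pair in Lemma 3, and let $i,s,h=h',B,B'$ be as in the definition of dominance. The plays of $B$ and $B'$ end at terminal histories $z$ and $z'$ with $E^z=\{(c,x)\}$ and $E^{z'}=\{(t,y)\}$, say. Both states lie in $E^h$, and
$$a_h(c)=B_i(h)=a_h(s)\neq B_i'(h)=a_h(t).$$
Also $s\in E_i^h$, because the play of $(S_i(s),B_{-i})$ passes through $h$. If $B_i=S_i(s)$, then $s\in E_i^z$, so $c=s$. For either concept, (4) now gives $u_i^s(g(B))\ge u_i^s(g(B'))$. ∎

## 6 Additive solution concepts

Call $\rho$ *regular* if $\rho_i(C,s,t,D)$ does not depend on $C$, and in that case omit $C$. A regular notion is *additive* if $\rho_i(s,t,\Theta_{-i})=1$ whenever $\rho_i(s,t,D)=1$ for every cell $D$ of some partition of $\Theta_{-i}$.

**Proposition 1** (Xiong (2024, Proposition 1)). *Let $\rho$ be regular, normal and additive. Then $f$ is $\rho$-implementable if and only if $\rho_i(s,t,\Theta_{-i})=1$ for all $i$ and all $s,t\in\Theta_i$.*

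Nothing above depends on this result. The proof in Appendix A.4 is Xiong's argument in our notation.

## 7 Conclusion

For dissectible, monotonic and normal solution notions, the revelation principle rests on two facts. Safe questions remain safe on smaller boxes, and the canonical operator asks the finest safe questions. The first fact is immediate from the three-type form of the constraints, and the second is a connected-component argument.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Write $C(s)=C_i^E(s)$. By (2) and dissectibility, distinct types satisfy $s\sim_n t$ exactly when

$$\text{there is an objection }(s,c,t)\text{ with }c\in C^n(s),\ \text{ or an objection }(t,c,s)\text{ with }c\in C^n(t).\tag{5}$$

In particular, the relations $\sim_n$ increase with $n$. Let $\sim$ be their union.

*Partition.* By (3), every member of $C(s)$ is joined to $s$ by a $\sim$-path. If $b\in C(s)$ and $b\sim t$, then $b\in C^n(s)$ and $b\sim_n t$ for all large $n$, so $t\in C(s)$. Thus $C(s)$ is the connected component of $s$ under $\sim$.

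*Safety.* Let $(s,c,t)$ be an objection with $C(s)=C(c)$. Then $c\in C^n(s)$ for some $n$. By (5), $s\sim_n t$, so $C(s)=C(t)$.

*Every safe question is coarser.* Let $q$ be safe on $E$. It is constant on each singleton $C^1(s)$. If it is constant on each $C^n(s)$, then (5) and safety give $q(b)=q(t)$ whenever $b\sim_n t$. By (3), it is then constant on each $C^{n+1}(s)$. Hence it is constant on each $C(s)$. ∎

### A.2 Proof of Lemma 2

Fix $\theta$, write $F^k=F^k(\theta)$, and let $h_0,\dots,h_L$ be the play of $\theta$, where $L\le K$. We show by induction that $F^k\subset E^{h_k}$ for $k\le L$.

For $k=0$, both sets equal $\Theta$. Suppose that the inclusion holds for some $k<L$, and let $i$ move at $h_k$. By (1), $a_{h_k}$ is safe on $F^k$. By Lemma 1, it is constant on $C_i^{F^k}(\theta_i)=F_i^{k+1}$. So the play of every state in $F^{k+1}$ reaches $h_k$ and continues as the play of $\theta$ does. That is, $F^{k+1}\subset E^{h_{k+1}}$.

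By (I1), $f$ is therefore constant on $F^L$. Normality rules out objections of the form $(s,s,t)$ on $F^L$, so the question $q(s)=s$ is safe there for every agent. Lemma 1 gives $F^{L+1}=\{\theta\}$, and hence $F^{K+1}=\{\theta\}$. ∎

### A.3 Proof of Lemma 3

Let $F^N(\theta)=\{\theta\}$ for all $\theta$. The game has $N$ rounds, and the first starts with the box $\Theta$. In a round that starts with a box $F$, the agents take turns in a fixed order, and agent $i$ publicly names a cell of the partition $\{C_i^F(s):s\in F_i\}$. If there is only one cell, she does not move and is treated as having named it. The product of the named cells starts the next round. Under $S$, type $s$ names $C_i^F(s)$ if $s\in F_i$, and an arbitrary cell otherwise.

The game has perfect information, which gives (A), and its histories have length at most $N|\mathcal I|$. By induction along a history $h$, the set $E_i^h$ is the cell that $i$ named last, or $\Theta_i$ if she has named none. This gives (B). Each move splits $E^h$ into at least two disjoint nonempty sets, which gives (C).

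Suppose that $i$ moves at $h$, in a round that starts with $F$. Then $E^h\subset F$, and $a_h(s)=C_i^F(s)$ on $E_i^h$. This question is safe on $F$ by Lemma 1, and hence on $E^h$ by (1).

Finally, let $z$ be terminal and pick $\theta\in E^z$. In the play of $\theta$, round $k$ ends with the box $F^k(\theta)$. Thus $E^z=F^N(\theta)=\{\theta\}$, and we set $g(z)=f(\theta)$. ∎

### A.4 Proof of Proposition 1

For the "if" part, let each agent with more than one type report her type without observing the other reports. With truthful strategies, this pair satisfies (A)–(C) and (I1). It satisfies (I2) because $\widehat E^h_{-i}=\Theta_{-i}$ at every move of $i$.

For the "only if" part, fix an implementing pair, an agent $i$, and types $s,t$. For $x\in\Theta_{-i}$, let $h(x)$ be the last history shared by the plays of $(s,x)$ and $(t,x)$. Either $h(x)$ is terminal, or $i$ moves there and the two types take different actions. Partition $\Theta_{-i}$ according to $h(x)$ in the first case, and according to its information set in the second.

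The cell of a terminal history $z=h(x)$ is $E^z_{-i}$. On this cell, $\rho_i(s,t,\cdot)=1$ by (I1) and normality.

The cell of the information set of a non-terminal history $h=h(x)$ is contained in $\widehat E^h_{-i}$. For the reverse inclusion, let $h'$ lie in that information set. By perfect recall, $i$ visits the same information sets and takes the same actions before $h'$ as before $h$. So $s,t\in E_i^{h'}$, and the two types act differently at $h'$. Thus $h(y)=h'$ for every $y\in E^{h'}_{-i}$. The cell therefore equals $\widehat E^h_{-i}$, and on it $\rho_i(s,t,\cdot)=1$ by (I2).

Additivity gives $\rho_i(s,t,\Theta_{-i})=1$. ∎

## Appendix B. Correspondence with Xiong's definitions

**Solution notions.** Xiong writes $\rho[f,(\gamma,E),\theta,\theta',i,\widehat E]$. For fixed $f$ and $i$, his Definition 5 requires this value to depend only on $C=\gamma_i[E,\theta]$, $s=\theta_i$, $t=\theta_i'$ and $D=\widehat E_{-i}$. (His shorthand $\gamma_i(E)$ denotes this cell, as in the proof of his Lemma 9.) The resulting function is our $\rho_i(C,s,t,D)$.

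**Hypotheses.** Each of our hypotheses follows from his. For dissectibility, take $E=\Theta$ and $\gamma[E,\theta]=C\times\{\theta_{-i}\}$ in his Definition 10. For monotonicity and additivity, use sets of the form $\Theta_i\times D$ in his Definitions 14 and 13. Regularity is his Definition 9. His Definition 11 requires normality for every $C$, whereas we need it only for $C=\{s\}$.

**Implementation.** For $[G,S]\in\mathcal{GS}^{\rm PC}$, his induced operator sends a non-terminal box $E^h$ and a state $\theta\in E^h$ to the box of the next history in the play of $\theta$. It leaves all other boxes unchanged. Its iterates from $\Theta$ therefore stop at the terminal boxes, so its $f$-achievability is (I1). His consistency condition is vacuous except for the mover at a box $E^h$, where it is (I2). Our Definition 2 is thus his Definition 8.

**The canonical operator.** Xiong runs the recursion (2)–(3) on states, imposing the relation for all agents at once. The relation for agent $i$ involves only her own coordinate. By induction, his $n$-th set is the product of our $n$-th sets. These sets increase and $\mathcal I$ is finite, so their union is our $\gamma[E,\theta]$.

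**Dominance.** Our $\rho^{\rm OD}$ and $\rho^{\rm SOD}$ are his notions, with minima and maxima read as infima and suprema. His displayed definition of strong-obvious dominance places $h$ in the union of the plays of $B$ and $(S_i(s),B_{-i})$. We require $h$ to lie on both plays, in line with his accompanying explanation and with the solution notion he derives from it.
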